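\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\allowdisplaybreaks
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\id}{\mathbf 1}
\newcommand{\KL}{\textnormal{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Optimal Risk Bounds Against Every Iterate\\ of a Sequential Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm run on $T$ i.i.d.\ observations produces one predictor for every training size $t$. We determine how closely a single estimator can match all of these predictors at once. Suppose that candidate $j$ leaves $m_j$ observations unused and has to be matched within $\epsilon_j$. For every bounded exp-concave loss we construct an improper estimator that, up to constants, misses these targets by more than $u$ with probability at most $\sum_j e^{-m_j(\epsilon_j+u)}$. For the squared loss we prove that this tail is optimal among all estimators, including those that retrain the candidates. Attainable oracle inequalities are thus characterized by a Kraft inequality, and the same holds at the slow rate in classification. We also identify the exact constants: for the squared loss, the optimal remainder against iterate $t$ is $2\log(T-t)/(T-t)$ in probability and $2\log (T)/(T-t)$ in expectation. As an application, we find the price of choosing the size of a validation sample from the data.
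\end{abstract}

\section{Introduction}\label{sec:intro}

An algorithm $A$ that reads a sample $S_T$ one observation at a time leaves behind a trajectory of predictors $A(S_0),A(S_1),\ldots$, and an \emph{online to batch conversion} turns this trajectory into a single predictor. The usual choice is the average, whose risk is controlled by the regret, both in expectation \cite{catoni,jrt,audibert09} and, under further conditions, with high probability \cite{ccg,kakade,mehta}. For improper learners the second type of bound can fail \cite{audibert07}. Following Wintenberger \cite{wintenberger}, van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{hzc} restored it for all bounded exp-concave losses by a second-order correction. The average, however, can be much worse than the good iterates. Suffix averaging \cite{rss}, which is used in \cite{hzc} to remove a factor $\log T$, helps when one knows beforehand where on the trajectory these iterates are.

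The alternative, going back to Littlestone \cite{littlestone}, is to locate them from the data. The iterate $A(S_{T-m})$ is independent of the last $m$ observations. Using this, Cesa-Bianchi, Conconi and Gentile \cite{ccg} showed for bounded losses that a penalized selection rule satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:ccg}
R(\hat f)\le \min_{1\le m\le T}\bigg\{R\big(A(S_{T-m})\big)+C\sqrt{\frac{\log(T/\delta)}{m}}\bigg\}~,
\end{equation}
where $R$ is the risk. Later data-driven conversions improve this for small losses \cite{cg}, choose a set of iterates to average \cite{dekel}, or reweight the iterates so as never to lose to the uniform choice \cite{bckp}. Remainders of order $1/m$ with leading constant one are out of reach for selection rules. They are known for a dictionary frozen at \emph{one} training size, which is the problem of model aggregation \cite{tsybakov,audibert07,lr,hzc,hrw1,hrw2}. That size must be fixed in advance, although the right one depends on the unknown learning curve. Its choice is an old question in the theory of cross-validation \cite{kearns,vdl,arlot}.

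The limits of such conversions are even less understood. The lower bounds of aggregation theory \cite{tsybakov} concern fixed functions, which can be validated on all $T$ observations. The recent lower bounds for learning algorithms concern the cross-validation estimate of the risk \cite{nuw1,nuw2} or black-box tests \cite{luo}. They do not constrain an estimator that knows the algorithm, may rerun it, and has more data than any iterate it competes with.

In this paper we give matching upper and lower bounds for competing with all training sizes simultaneously. They can be summarized as follows.
\begin{framed}
For a curved loss, promising to match within $\epsilon$ a predictor that leaves $m$ observations unused forces an error of order $\epsilon$, with probability about $e^{-m\epsilon}$, on a distribution where that predictor is useless. These probabilities add up over all promises. In the worst case no reuse of the data avoids this cost, and a suitable improper estimator pays nothing else.
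\end{framed}
For example, for the squared loss on $[-1,1]$ the last term of \eqref{eq:ccg} can be replaced by
\[
\frac{(2+\xi)\log m+C_\xi\log(1/\delta)}{m}\quad\text{in probability},\qquad
\frac{(2+\xi)\log T+C_\xi}{m}\quad\text{in expectation},
\]
for any $\xi>0$, and the constant $2$ is optimal in both. The order of difficulty found in \cite{audibert07,hzc} is therefore reversed: against a whole trajectory, the bound in expectation is the more expensive one.

Section~\ref{sec:prelim} contains the setup and a one-step aggregation lemma. The general upper bound is proved in Section~\ref{sec:main} and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:sharp} obtains exact constants. We apply these results to the best iterate in Section~\ref{sec:iterate} and to the choice of the validation size in Section~\ref{sec:split}.

\section{Notation and preliminaries}\label{sec:prelim}

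Let $(X_t,Y_t)_{t=1}^T$ be i.i.d.\ with unknown law $P$, and let $S_t$ denote the first $t$ observations. For a loss $\ell:\mathcal W\times\mathcal Y\to[0,\infty)$, the risk of $f:\mathcal X\to\mathcal W$ is $R(f)=\int\ell(f(x),y)\,dP(x,y)$. We are given a deterministic \emph{default} predictor $f_0$ and $N$ \emph{candidates}
\[
f_j=A_j(S_{T-m_j}),\qquad 1\le m_j\le T,\qquad j=1,\ldots,N,
\]
where the $A_j$ are arbitrary algorithms. An \emph{estimator} is any, possibly randomized, map from $S_T$ to predictors. It may depend on the $A_j$ in any way. All maps are assumed measurable.

We treat two regimes together and index them by an exponent $r$.
\begin{itemize}
\item $r=1$: the set $\mathcal W$ is convex, $\ell\le B$, and $e^{-\alpha\ell(\cdot,y)}$ is concave for all $y$. We put $\gamma=4\max\{B,1/\alpha\}$ and $C_0=16\gamma$.
\item $r=2$: we only assume $\ell\le B$. We put $C_0=\sqrt2B$.
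\end{itemize}
In the first regime we use the midpoint inequality of \cite[Lemma 1]{hzc}:
\begin{equation}\label{eq:midpoint}
\ell\big(\tfrac{w+w'}2,y\big)\le\tfrac12\ell(w,y)+\tfrac12\ell(w',y)-\frac{(\ell(w,y)-\ell(w',y))^2}{4\gamma}~.
\end{equation}
On a general convex domain it follows from the concavity of $e^{-4\ell/\gamma}$ and from $\log\cosh z\ge z^2/4$ for $|z|\le\frac12$. We also use the following bound, as in \cite{cms}. If $|\Delta|\le\frac12$, then $e^{-\Delta-\Delta^2}\le1-\Delta$, and hence
\begin{equation}\label{eq:prod}
\E\exp\big(\E\Delta-\Delta-\Delta^2\big)\le1~.
\end{equation}

The next lemma combines an incumbent $g_0$ with several challengers. Its important case is $j=0$, $z=0$: with probability at least $1-6\sigma$ the output loses nothing to the incumbent, however small the sample is.

\begin{lemma}\label{lem:safe}
Let $g_0,g_1,\ldots$ be finitely many fixed predictors. Let $x_0=0$ and let $x_1,x_2,\ldots\ge0$ satisfy $\sigma=\sum_{i\ge1}e^{-x_i}\le1$. There is an estimator $g$ based on $b\ge1$ observations such that for each $z\ge0$, with probability at least $1-6\sigma e^{-z}$,
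\[
R(g)\le R(g_j)+C_0\Big(2(x_j/b)^{1/r}+(z/b)^{1/r}\Big)\qquad\text{for all }j\ge0~.
\]
\end{lemma}
\begin{proof}
Write $\ell_i=\ell(g_i(X),Y)$ and let $\hat P$ be the empirical measure. Note that $\sum_{i\ne k}e^{-x_i-x_k}\le(1+\sigma)^2-1\le3\sigma$.

Let $r=2$. By Hoeffding's inequality, with probability at least $1-3\sigma e^{-z}$ we have $(P-\hat P)(\ell_i-\ell_k)\le C_0\sqrt{(x_i+x_k+z)/b}$ for all $i,k$. The $g_i$ that minimizes $\hat P\ell_i+C_0\sqrt{x_i/b}$ then satisfies the claim.

Let $r=1$ and $\tau=1/(8\gamma)$. Put $V_{ik}=P(\ell_i-\ell_k)^2$ and $\hat V_{ik}=\hat P(\ell_i-\ell_k)^2$. We take $g=\sum_iq_ig_i$, where the probability vector $q$ minimizes
\begin{equation}\label{eq:qp}
\sum_iq_i\Big(\hat P\ell_i+\frac{3x_i}{\tau b}\Big)-\frac\tau2\sum_{i,k}q_iq_k\hat V_{ik}~.
\end{equation}
Let $\bar x=\sum_iq_ix_i$. The derivative of \eqref{eq:qp} at $q$ towards the $j$-th vertex is nonnegative, that is,
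\[
\sum_iq_i\hat P(\ell_i-\ell_j)\le\frac{3(x_j-\bar x)}{\tau b}-\tau\sum_iq_i\hat V_{ij}+\tau\sum_{i,k}q_iq_k\hat V_{ik}~.
\]
Since $g=\sum_{i,k}q_iq_k\frac{g_i+g_k}2$, convexity and \eqref{eq:midpoint} give $R(g)\le\sum_iq_iP\ell_i-2\tau\sum_{i,k}q_iq_kV_{ik}$. Therefore
\begin{equation}\label{eq:basic}
R(g)-R(g_j)\le\frac{3(x_j-\bar x)}{\tau b}+\sum_iq_iF_{ij}+\sum_{i,k}q_iq_kF'_{ik}~,
\end{equation}
where $F_{ik}=(P-\hat P)(\ell_i-\ell_k)-\tau\hat V_{ik}$ and $F'_{ik}=\tau\hat V_{ik}-2\tau V_{ik}$. We have $\E e^{\tau bF_{ik}}\le1$ by \eqref{eq:prod}, and $\E e^{\tau bF'_{ik}}\le1$ because $e^s\le1+2s$ on $[0,1]$. Both variables vanish when $i=k$. Thus, with probability at least $1-6\sigma e^{-z}$, both are at most $(x_i+x_k+z)/(\tau b)$ for all $i,k$. On this event the terms in $\bar x$ cancel in \eqref{eq:basic}, leaving $(4x_j+2z)/(\tau b)$.
\end{proof}

The criterion \eqref{eq:qp} is a version of $Q$-aggregation \cite{drz,lr}, with the variance term computed from the losses instead of the predictions.

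\section{Competing with all training sizes with high probability}\label{sec:main}

Fix tolerances $\epsilon_1,\ldots,\epsilon_N>0$, put $\epsilon_0=0$, and define
\[
\Psi(u)=\sum_{j=1}^N\exp\big(-m_j(\epsilon_j^r+u^r)\big),\qquad u\ge0~.
\]

\begin{theorem}\label{th:upper}
Let $r\in\{1,2\}$ and suppose that $\Psi(0)\le\frac12$. There is an estimator $\hat f$ such that for every $P$ and every $u\ge0$, with probability at least $1-\Psi(u)$,
\[
R(\hat f)\le\min_{0\le j\le N}\big\{R(f_j)+48C_0\epsilon_j\big\}+16C_0u~.
\]
\end{theorem}
\begin{proof}
For $s\ge0$ let
\[
J_s=\{j\ge1:2^{s+1}-1\le m_j\le2^{s+2}-2\},\qquad I_s=\{T-2^{s+1}+2,\ldots,T-2^s+1\}~.
\]
The block $I_s$ has $2^s$ elements. Every $j\in J_s$ has $m_j<4\cdot2^s$, and $f_j$ depends only on observations that precede $I_s$. Start with the incumbent $f_0$ and visit the levels with $J_s\neq\emptyset$ in decreasing order of $s$. At level $s$, apply Lemma~\ref{lem:safe} on $I_s$ to the incumbent and the challengers $f_j$, $j\in J_s$, with $x_j=6m_j\epsilon_j^r$. The output becomes the new incumbent, and $\hat f$ is the last one.

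Put $\pi_j=e^{-m_j\epsilon_j^r}\le\frac12$, so that $6e^{-x_j}=6\pi_j^6\le\pi_j^3$. Conditionally on the observations before $I_s$, the conclusion of the lemma with parameter $z_s$ fails with probability at most $e^{-z_s}\sum_{j\in J_s}\pi_j^3$.

Fix $u$ and let $z=\log(1/\Psi(u))$. Call a level \emph{short} if $2^su^r\le z/8$. Choose $z_s=0$ for short levels and $z_s=z$ for the others. If $j$ belongs to a short level, then $m_ju^r\le z/2$ and $\pi_je^{-m_ju^r}\le e^{-z}$, so $\pi_j^2\le e^{-z}$. Hence every level fails with probability at most $e^{-z}\sum_{j\in J_s}\pi_j$, and the total is at most $\Psi(u)$.

Suppose that no level fails. We compare with $f_j$ at its own level and with the incumbent at all later levels. For $j=0$ we compare with the incumbent throughout. This gives
\[
R(\hat f)\le R(f_j)+2C_0\,24^{1/r}\epsilon_j+C_0\sum_{s\text{ not short}}(z/2^s)^{1/r}~.
\]
The last sum is at most $8^{1/r}u/(1-2^{-1/r})\le16u$.
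\end{proof}

For $r=1$ the bound is easiest to read in terms of the weights $\pi_j$. The remainder against $f_j$ is of order $\log(1/\pi_j)/m_j$, and the tail is the mixture of exponentials $\sum_j\pi_je^{-m_ju}$. If all $m_j$ equal $T$, we recover the optimal rate of aggregation of \cite[Section 5]{hzc}. In general, weights of total mass $\delta$ give confidence $1-\delta$ at $u=0$, whereas the integral of the tail is $\sum_j\pi_j/m_j$.

\paragraph{Technical overview of the results.}
The conversion above is a chain of conservative updates, a pattern familiar from Lepski's method \cite{lepski} and from monotone learning \cite{monotone}. Our blocks get shorter along the chain, so even a loss of order $1/b$ to the incumbent would destroy all earlier guarantees. Lemma~\ref{lem:safe} prevents this. For the lower bounds we need a candidate that gains $v$ on each new observation, while all $T$ observations together carry evidence of order only $mv$, and not $Tv$, that there is anything to gain. This happens in the model of rare and weak features \cite{ingster,dj,ipt}, where the evidence grows exponentially with the sample size. We then transfer the behaviour of the estimator to pure noise, in the spirit of constrained risk inequalities \cite{brownlow}. The exact constants require overlapping blocks in the upper bound, and a decoding problem that uses up the training sample in the lower bound.

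\paragraph{Additional notation.}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A loss is \emph{$\eta$-mixable} if for all predictions $w_i$ and probabilities $\rho_i$ there is a prediction $w$ with $\sum_i\rho_ie^{\eta(\ell(w,y)-\ell(w_i,y))}\le1$ for all $y$. The squared loss $(w-y)^2$ on $[-1,1]^2$ is mixable with $\eta=\frac12$. The logarithmic loss $-\log\frac{1+wy}2$, with $w\in(-1,1)$ and $y=\pm1$, is mixable with $\eta=1$; see \cite{vovk}.

\section{Lower bounds for arbitrary estimators}\label{sec:lower}

All our lower bounds hold in Gaussian discriminant analysis. Under $P_\theta$, $\theta\in\mathbb R^d$, the label $Y\in\{-1,1\}$ has a known mean $\bar y$, and
\[
X=Y\theta+G,\qquad G\sim\mathcal N(0,I)\text{ independent of }Y~.
\]
The vector $YX$ has law $\mathcal N(\theta,I)$ and is independent of $Y$. The density of $P_\theta$ with respect to $P_0$ is $\Lambda_\theta=\exp(y\langle\theta,x\rangle-\|\theta\|^2/2)$. We write $\PP_0$ and $\E_0$ for sampling from $P_0$, and $\|\cdot\|_0$ for the norm of $L^2(P_0)$. The \emph{gain} of $f$ is $\Gamma_\theta(f)=R(f_0)-R(f)$, with both risks computed under $P_\theta$.

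Our candidates are linear rules $f_w$. For the zero-one loss, $f_0\equiv1$ and $f_w(x)=\operatorname{sign}\langle w,x\rangle$. For the squared and logarithmic losses we take $\bar y=0$ and $f_0\equiv0$. In the first case $f_w(x)$ is $\langle w,x\rangle$ clipped to $[-1,1]$, and in the second it is $\tanh\langle w,x\rangle$. For these two losses, the pointwise gain is a nondecreasing function of the margin $s=y\langle w,x\rangle$ and is at least $(2s-s^2)/(2\eta)$. The margin has law $\mathcal N(\langle w,\theta\rangle,\|w\|^2)$, so
\begin{equation}\label{eq:gain}
\Gamma_\theta(f_w)\ge\frac{2\mu-\mu^2-\|w\|^2}{2\eta}\qquad\text{for every }\mu\le\langle w,\theta\rangle~.
\end{equation}

\subsection{Rare and weak features}

Fix $n=T-m$ and numbers $a,v>0$ with $a^2\le v\le\frac1{100}$ and $ma^2\le1$. Put
\[
\lambda=va^{-2}e^{-na^2},\qquad V(t)=\lambda\big(e^{ta^2}-1\big)~.
\]
For a small $p>0$, a \emph{group} is a set of $d_0=\lfloor\lambda/p^2\rfloor$ coordinates. Under its prior, these coordinates of $\theta$ are independent, equal to $a$ with probability $p$ and to $0$ otherwise. All other coordinates of $\theta$ vanish. With $i$ ranging over the group, let
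\[
U_i(t)=\exp\Big(a\sum_{s\le t}Y_sX_{s,i}-\frac{ta^2}2\Big),\qquad Z(t)=\prod_i\big(1-p+pU_i(t)\big),\qquad w=\sqrt v\,\frac{U(n)}{\|U(n)\|}~.
\]
The vector $w$ is supported on the group and is computed from $S_n$. The variable $Z(t)$ is the density of the marginal law of $S_t$ with respect to $\PP_0$.

\begin{lemma}\label{lem:group}
Draw $\theta$ from the prior and $S_T$ from $P_\theta$. Let $p\to0$ with the other parameters fixed.
\begin{enumerate}
\item[(i)] We have $\|w\|^2=v$ and $\langle w,\theta\rangle\ge0$, and $\langle w,\theta\rangle\to v$ in probability.
\item[(ii)] For $t\le T$ we have $\E_0Z(t)^2\le e^{V(t)}$. The mean of $\log Z(t)$ tends to $V(t)/2$ and its variance tends to $V(t)$.
\item[(iii)] For small $p$ there is $\kappa=\kappa(S_T)\ge0$ with $\E\kappa^2\le16v^2$ such that every bounded function $\varphi(x,y)$ chosen on the basis of $S_T$ satisfies
\[
\E\big[(P_\theta\varphi-P_0\varphi)^2\,\big|\,S_T\big]\le\kappa\|\varphi\|_0^2~.
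\]
In particular, $|P_\theta\varphi-P_0\varphi|\le\sqrt{20v}\,\|\varphi\|_0$ with probability at least $\frac45$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs $(\theta_i,U_i(\cdot))$ are i.i.d., and all their moments are bounded uniformly in $p$. The law of $U_i(t)$ has density $1-p+pU_i(t)$ with respect to its law under $\PP_0$, and $\E_0U_i(t)^2=e^{ta^2}$.

(i) The sum $p\sum_i\theta_iU_i(n)$ has mean $d_0p^2ae^{na^2}\to v/a$ and variance $O(d_0p^3)\to0$. The sum $p^2\sum_iU_i(n)^2$ has mean tending to $v/a^2$ and variance $O(d_0p^4)\to0$. Hence $\langle U(n),\theta\rangle/\|U(n)\|\to\sqrt v$ in probability.

(ii) Let $\Delta=U_i(t)-1$. Then $\E_0Z(t)^2=(1+p^2\E_0\Delta^2)^{d_0}\le e^{V(t)}$. Moreover, $\E\Delta=p(e^{ta^2}-1)$ and $\E\Delta^2=e^{ta^2}-1+O(p)$. For $p\le\frac12$ we have $|\log(1+p\Delta)-p\Delta+p^2\Delta^2/2|\le p^3|\Delta|^3$. So $\log(1+p\Delta)$ has mean $\frac12p^2(e^{ta^2}-1)+O(p^3)$ and variance $p^2(e^{ta^2}-1)+O(p^3)$. It remains to sum over $i$.

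(iii) In $L^2(P_0)$ we have $P_\theta\varphi-P_0\varphi=\langle\varphi,\Lambda_\theta-1\rangle$ and $\langle\Lambda_\theta-1,\Lambda_{\theta'}-1\rangle=e^{\langle\theta,\theta'\rangle}-1$. The displayed inequality therefore holds with $\kappa$ equal to the Hilbert--Schmidt norm of the operator $\E[(\Lambda_\theta-1)\otimes(\Lambda_\theta-1)\mid S_T]$. This norm is given by
\[
\kappa^2=\E\big[(e^{\langle\theta,\theta'\rangle}-1)^2\,\big|\,S_T\big],
\]
where $\theta,\theta'$ are independent draws from the posterior. The posterior is a product measure. Thus, unconditionally, $\langle\theta,\theta'\rangle=a^2H$, where $H$ is binomial with $d_0$ trials and mean
\[
h=d_0\E\Big(\frac{pU_i(T)}{1-p+pU_i(T)}\Big)^2=d_0\E_0\frac{p^2U_i(T)^2}{1-p+pU_i(T)}\le\frac{\lambda e^{Ta^2}}{1-p}\le\frac{3v}{a^2}
\]
for small $p$. Let $s=2a^2\le0.02$. Differentiating the binomial moment generating function twice,
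\[
\E\kappa^2\le a^4\E\big[H^2e^{sH}\big]\le a^4\big(he^s+h^2e^{2s}\big)e^{h(e^s-1)}\le(3a^2v+9v^2)e^{0.04+7v}\le16v^2~.
\]
The last claim follows from $\E\kappa\le4v$ and Markov's inequality.
\end{proof}

Part (iii) also applies to a randomized choice of $\varphi$, by conditioning on the random seed.

\subsection{Optimality of the tail}

\begin{theorem}\label{th:lower}
Consider the squared loss with $r=1$, or the zero-one loss with $r=2$, and let $c=10^{-6}$. Suppose that $m_j\ge200$ and $\epsilon_j\le\frac1{200}$ for all $j\geq 1$, and let $0\le u\le\frac1{200}$. There are $d$, $\bar y$ and algorithms $A_1,\ldots,A_N$ with the following property. If an estimator satisfies
\[
R(\hat f)\le R(f_j)+\epsilon_j/6\quad\text{with probability at least }\tfrac12
\]
for each $j\ge1$ and each $P_\theta$, then under $P_0$,
\[
R(\hat f)>R(f_0)+cu\quad\text{with probability at least }c\min\{1,\Psi(u)\}~.
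\]
\end{theorem}
\begin{proof}
Give the candidates disjoint groups of coordinates, with parameters
\[
m=m_j,\qquad a_j^2=\frac1{m_j},\qquad v_j=\frac1{m_j}+\frac{\epsilon_j^r+u^r}3\le\frac1{100}~,
\]
and with $p$ small. The algorithm $A_j$ returns the rule $f_w$ of group $j$. For the zero-one loss let $\bar y=\min_j\sqrt{v_j}/10$. Let $\PP_j$ be the joint law of $(\theta,S_T)$ under the prior of group $j$. The densities $Z_j=Z_j(T)$ are independent under $\PP_0$, and
\begin{equation}\label{eq:chi}
\log\E_0Z_j^2\le V_j(T)\le e\,m_jv_j\le3+m_j(\epsilon_j^r+u^r)~.
\end{equation}
Consider the event $E=\{-\Gamma_0(\hat f)>cu\}$, which does not involve $\theta$. We claim that $\PP_j(E)\ge\frac14$ for every $j$. Write $v=v_j$ and $\varphi(x,y)=\ell(f_0(x),y)-\ell(\hat f(x),y)$, so that $\Gamma_\theta(\hat f)=P_\theta\varphi$.

For the squared loss, $\varphi=2y\hat f-\hat f^2$. Hence $P_0\varphi=-\|\hat f\|_0^2$ and $\|\varphi\|_0\le3\|\hat f\|_0$. By \eqref{eq:gain} and Lemma~\ref{lem:group}(i), we have $\Gamma_\theta(f_j)\ge0.9v$ with probability at least $0.95$. Since $\epsilon_j/6\le v/2$, the assumption and Lemma~\ref{lem:group}(iii) show that, with $\PP_j$-probability at least $0.5-0.05-0.2=\frac14$,
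\[
0.4v\le P_\theta\varphi\le P_\theta\varphi-P_0\varphi\le3\sqrt{20v}\,\|\hat f\|_0~.
\]
On this event $-\Gamma_0(\hat f)=\|\hat f\|_0^2\ge v/1125>cu$.

For the zero-one loss, $\varphi=-y\id[\hat f(x)=-1]$ and $P_0\varphi=-\bar y\|\varphi\|_0^2$. The risk of $f_j$ converges in probability to $\Phi(-\sqrt v)<\frac12-0.39\sqrt v$, where $\Phi$ is the normal distribution function. Also, $R(f_0)\ge\frac12-0.05\sqrt v$ and $\epsilon_j/6\le0.29\sqrt v$. As before, with probability at least $\frac14$ we get $0.05\sqrt v\le\sqrt{20v}\,\|\varphi\|_0$. Then $-\Gamma_0(\hat f)\ge\bar y/8000>cu$.

This proves that $\E_0[Z_j\id_E]\ge\frac14$ for all $j$. By Lemma~\ref{lem:bessel} in the Appendix and \eqref{eq:chi}, we conclude that $\PP_0(E)\ge\frac1{64}\min\{1,e^{-3}\Psi(u)\}$.
\end{proof}

Call the tolerances \emph{attainable at level $\delta$} if for every instance space and all algorithms $A_j$ there is an estimator such that, for every $P$, we have $R(\hat f)\le\min_{0\le j\le N}\{R(f_j)+\epsilon_j\}$ with probability at least $1-\delta$. Taking $u=0$ and rescaling the tolerances in Theorems~\ref{th:upper} and~\ref{th:lower} gives a Kraft inequality.

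\begin{corollary}\label{cor:kraft}
For the two losses of Theorem~\ref{th:lower} there is an absolute constant $C$ such that, whenever $m_j\ge C$, $\epsilon_j\le1/C$ and $\delta\le1/C$,
\[
\sum_{j\ge1}e^{-m_j\epsilon_j^r/C}\le\delta\quad\Longrightarrow\quad\text{attainable at level }\delta\quad\Longrightarrow\quad\sum_{j\ge1}e^{-Cm_j\epsilon_j^r}\le C\delta~.
\]
\end{corollary}

Trade-offs between the guarantees against different experts have been studied for cumulative regret \cite{evendar,koolen}. Corollary~\ref{cor:kraft} describes the corresponding frontier for the risk of a single final predictor, with experts that are themselves trained on the sample.

\section{Exact constants for mixable losses}\label{sec:sharp}

From now on we describe the target for $f_j$ by an exponent $x_j\ge0$, which plays the role of $\log(1/\pi_j)$.

\subsection{A conversion with overlapping blocks}

To reach the exact constant, each candidate has to be validated on almost all of its $m_j$ observations. The blocks then overlap, and a challenger can only be compared with an outdated incumbent. We reconcile the resulting predictors by exponential weights with a uniform prior. This step has zero regret against the average of its inputs, so it costs nothing once both inputs are good.

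\begin{theorem}\label{th:sharpupper}
Let $\ell$ be convex in the prediction and $\eta$-mixable, possibly unbounded. Let $\xi\in(0,1)$ and $\Sigma=\sum_{j\ge1}e^{-x_j}/m_j$. There is an estimator such that for every $P$ and every $j\ge1$,
\[
\E R(\hat f)\le R(f_0)+\frac{1+\xi}\eta\,\Sigma,\qquad
\E R(\hat f)\le\E R(f_j)+\frac{1+\xi}\eta\Big(\frac{x_j+C_\xi}{m_j}+\Sigma\Big),
\]
where $C_\xi$ depends only on $\xi$.
\end{theorem}
\begin{proof}
For real $0<M<M'\le T$ let $I(M,M']=\{t:M<T-t+1\le M'\}$. Its size $b$ satisfies $b+1\ge M'-M$. Call a predictor \emph{$M$-ready} if it depends only on observations with $T-t+1>M$. Then $M'$-ready predictors are independent of the block $I(M,M']$, and aggregating them on this block gives an $M$-ready predictor.

Let $\zeta=\xi/3$ and $M_s=(1+\zeta)^s$ for $s\in\mathbb Z$. Let $\nu$ be the least integer with $(1+\zeta)^{-\nu}\le\zeta$, and let $\bar s$ be the largest $s$ with $M_s\le T$. Put $J_s=\{j:M_s\le m_j<M_{s+1}\}$, and $g_s=f_0$ for $s>\bar s$. For $s=\bar s,\ldots,0$ we apply the estimator of Lemma~\ref{lem:pm} twice.
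\begin{itemize}
\item On $I(M_{s-\nu},M_s]$ we aggregate $g_{s+\nu+1}$ and the $f_j$, $j\in J_s$, with prior weights proportional to $1$ and $e^{-x_j}$. The result is $h_s$.
\item On $I(M_{s-\nu-1},M_{s-\nu}]$ we aggregate $g_{s+1}$ and $h_s$ with equal weights. The result is $g_s$.
\end{itemize}
By induction $g_s$ is $M_{s-\nu-1}$-ready, so all inputs are ready when they are needed. We output $\hat f=g_0$.

Write $\bar R=\E R$, and put
\[
e_s=\frac{\sum_{j\in J_s}e^{-x_j}}{\eta(1-\zeta)M_s},\qquad d_s=\frac{\log2}{\eta\zeta M_{s-\nu-1}}~.
\]
Lemma~\ref{lem:pm} gives, for $j\in J_s$,
\begin{align}
\bar R(h_s)&\le\bar R(g_{s+\nu+1})+e_s,&\bar R(g_s)&\le\tfrac12\bar R(g_{s+1})+\tfrac12\bar R(h_s),\label{eq:free}\\
\bar R(h_s)&\le\bar R(f_j)+\frac{x_j}{\eta(1-\zeta)M_s}+e_s,&\bar R(g_s)&\le\min\{\bar R(g_{s+1}),\bar R(h_s)\}+d_s~.\label{eq:paid}
\end{align}
By \eqref{eq:free}, which holds also for empty $J_s$,
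\begin{equation}\label{eq:rec}
\bar R(g_s)\le\max\{\bar R(g_{s+1}),\bar R(g_{s+\nu+1})\}+e_s~.
\end{equation}
Since $\frac{1+\zeta}{1-\zeta}\le1+\xi$, we have $\sum_se_s\le(1+\xi)\Sigma/\eta$. The first claim follows by iterating \eqref{eq:rec}.

Now let $j\in J_k$. By \eqref{eq:paid}, for all $s\ge0$ with $k-\nu\le s\le k$,
\[
\bar R(g_s)\le\bar R(f_j)+\frac{(1+\xi)x_j}{\eta m_j}+e_k+(\nu+1)d_{k-\nu}~.
\]
The last term is at most $C_\xi/(\eta m_j)$, where $C_\xi=(\nu+1)(1+\zeta)^{2\nu+2}/\zeta$. If $k\le\nu$ we are done. Otherwise the bound holds at $\nu+1$ consecutive levels, and \eqref{eq:rec} carries it down to $s=0$ at an additional cost of at most $\sum_{s<k}e_s$.
\end{proof}

\subsection{The matching lower bound}

In the proof of Theorem~\ref{th:lower}, a constant fraction of the evidence can come from the training sample of the candidate. To remove it, we hide the informative group among as many copies as the candidate can just tell apart. This is orthogonal signalling at capacity \cite{gallager}.

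\begin{theorem}\label{th:sharplower}
Consider the squared or the logarithmic loss. For every $\xi\in(0,1)$ there is $c>0$ such that, if $1/c\le x_j\le cm_j$ for all $j$, there are $d$ and algorithms $A_1,\ldots,A_N$ for which the following holds with $\epsilon_j=(1-\xi)x_j/(\eta m_j)$.
\begin{enumerate}
\item[(a)] Suppose that $R(\hat f)\le R(f_j)+\epsilon_j$ with probability at least $\frac12$, for each $j\ge1$ and each $P_\theta$. Then under $P_0$ we have $R(\hat f)>R(f_0)+c\min_jx_j/m_j$ with probability at least $\frac1{100}\min\{1,\sum_je^{-x_j}\}$.
\item[(b)] Suppose that $\sum_je^{-x_j}\le1$ and that $\E R(\hat f)\le\E R(f_j)+\epsilon_j$ for each $j\ge1$ and each $P_\theta$. Then under $P_0$,
\[
\E R(\hat f)\ge R(f_0)+c\sum_j\frac{x_je^{-x_j}}{m_j}~.
\]
For the squared loss, the assumption is needed only for the pairs $(j,\theta)$ with $\E\Gamma_\theta(f_j)\le6x_j/m_j$.
\end{enumerate}
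\end{theorem}
\begin{proof}
Different candidates again use disjoint coordinates. We describe one of them and drop the index $j$ from its parameters. Let
\[
\zeta=\frac\xi{26},\qquad\beta=\frac\xi{60},\qquad a^2=\frac\zeta m,\qquad v=\frac{2x}{(1+8\zeta)m}~.
\]
Then $x\le vm\le2x$, and $a^2\le v\le\min\{\zeta,\frac1{100}\}$ if $c$ is small. Moreover,
\[
V(T)-V(n)=vm\,\frac{e^\zeta-1}\zeta\le(1+\zeta)vm,\qquad V(T)\le\frac{2vm}\zeta,\qquad\epsilon\le\frac{(1-18\zeta)v}{2\eta}~.
\]
Take $Q=\lceil e^{V(n)/2-2\zeta vm}\rceil$ disjoint groups with these parameters. Under $\PP_j$, one \emph{active} group is chosen uniformly and $\theta$ is drawn from its prior. The density of $S_T$ is then the average $\bar Z$ of the $Q$ variables $Z(T)$. The algorithm $A_j$ selects the group with the largest $Z(n)$ and returns its rule $f_w$. Lemma~\ref{lem:group} applies conditionally on the active group.

By Chebyshev's inequality, the active group has $|\log Z(t)-V(t)/2|\le\zeta vm$ at $t=n$ and at $t=T$, except with probability at most $4/(\zeta^3vm)+o(1)$ as $p\to0$. For the inactive groups $Z(t)$ has mean one. So, except with probability $2e^{-\zeta vm}$, all of them have $Z(n)<e^{V(n)/2-\zeta vm}$, and together they contribute at most $e^{\zeta vm}$ to $\bar Z$. On these events the algorithm selects the active group, and for large $x$,
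\[
\bar Z\le e^{(V(T)-V(n))/2+3\zeta vm}+e^{\zeta vm}\le e^{(1/2+4\zeta)vm}=e^x~.
\]
Choosing first $c$ and then $p$ small, we find that the event
\[
\mathcal G=\big\{\langle w,\theta\rangle\ge(1-\zeta)v,\ \bar Z\le e^x\big\}
\]
has $\PP_j$-probability at least $1-\beta^2/2\ge1-\zeta$. By \eqref{eq:gain}, the quantity $2\eta\Gamma_\theta(f_j)$ is at least $(1-3\zeta)v$ on $\mathcal G$ and at least $-v$ always. Its mean is therefore at least $(1-5\zeta)v$.

Let $g=\hat f$ for the squared loss and $g=\hat f/2$ for the logarithmic loss, and put $\varphi=2yg-g^2$. Since $\log(1+s)\le s-s^2/4$ on $(-1,1]$, in both cases and for all $\theta$,
\begin{equation}\label{eq:phi}
\Gamma_\theta(\hat f)\le P_\theta\varphi,\qquad P_0\varphi=-\|g\|_0^2,\qquad\|\varphi\|_0\le3\|g\|_0~.
\end{equation}
In particular, $R(\hat f)-R(f_0)\ge\|g\|_0^2$ under $P_0$. Define $E_j=\{\|g\|_0^2>\beta^2v_j\}$ and $Z_j=\bar Z\id[\bar Z\le e^{x_j}]$. Under $\PP_0$ the $Z_j$ are independent, with $\E_0Z_j\le1$ and $\E_0Z_j^2\le e^{x_j}$. Also, $\E_0[Z_j\id_{E_j}]\ge\PP_j(E_j\cap\mathcal G)$.

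(a) With $\PP_j$-probability at least $\frac12-\frac15-\beta^2/2\ge\frac15$, the event $\mathcal G$, the assumed inequality and the last bound of Lemma~\ref{lem:group}(iii) all hold. Then $\xi v/4\le\Gamma_\theta(\hat f)\le3\sqrt{20v}\,\|g\|_0$, which implies $E_j$. Now apply Lemma~\ref{lem:bessel} to the event $\bigcup_jE_j$.

(b) Averaging the assumption over the prior gives $\E\Gamma_\theta(\hat f)\ge13\zeta v/(2\eta)\ge\xi v/4$. By \eqref{eq:phi} and Lemma~\ref{lem:group}(iii), the conditional mean of $\Gamma_\theta(\hat f)$ given the sample, the seed and the active group is at most $3\sqrt\kappa\|g\|_0-\|g\|_0^2$. This is at most $9\kappa/4$ always, and at most $3\beta\sqrt{\kappa v}$ outside $E_j$. By the Cauchy--Schwarz inequality,
\[
15\beta v=\xi v/4\le6\beta v+9v\sqrt{\PP_j(E_j)}~.
\]
Hence $\PP_j(E_j)\ge\beta^2$ and $\E_0[Z_j\id_{E_j}]\ge\beta^2/2$. For $u>0$, Lemma~\ref{lem:bessel} applied to the indices with $v_j\ge u$ yields
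\[
\PP_0\big(\|g\|_0^2>\beta^2u\big)\ge\frac{\beta^4}{16}\sum_{j:\,v_j\ge u}e^{-x_j}~.
\]
Integrating over $u$ gives $\E_0\|g\|_0^2\ge\frac{\beta^6}{16}\sum_jv_je^{-x_j}$, as required.

It remains to prove the last sentence of (b). For the squared loss, $\Gamma_\theta(f_j)\le\min\{1,2\langle w,\theta\rangle\}$, because clipping is odd and $1$-Lipschitz. Moreover, $(\langle w,\theta\rangle-v)_+\to0$ in probability, since $\langle w,\theta\rangle=0$ when an inactive group is selected. So the prior mass of those $\theta$ for which the expected gain of $f_j$ exceeds $3v\le6x/m$ tends to zero with $p$. The loss is bounded, so dropping the assumption for these $\theta$ still leaves $\E\Gamma_\theta(\hat f)\ge\xi v/2-o(1)\ge\xi v/4$.
\end{proof}

\section{Competing with the best iterate}\label{sec:iterate}

We return to the question of the introduction, now with $K$ algorithms $A_1,\ldots,A_K$ defined for every training size. We say that $\hat f$ has \emph{remainder $\epsilon(m)$ at level $\delta$} if for every $P$, with probability at least $1-\delta$,
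\[
R(\hat f)\le R\big(A_k(S_{T-m})\big)+\epsilon(m)\qquad\text{for all }k\le K\text{ and }1\le m\le T~.
\]
It has this remainder \emph{in expectation} if the same inequalities hold between the expected risks.

\begin{theorem}\label{th:iterate}
Let $\ell$ be bounded, exp-concave and $\eta$-mixable, and let $\xi\in(0,1)$. There is $C$, depending only on $\ell$ and $\xi$, such that for all algorithms and all $\delta\le\frac12$ there are estimators with remainders
\[
\frac{(1+\xi)\log(Km)+C\log(1/\delta)}{\eta m}\ \text{ at level }\delta,\qquad
\frac{(1+\xi)\log(KT)+C}{\eta m}\ \text{ in expectation}.
\]
Conversely, consider the squared loss and fix $K$, $\xi$, $C'$ and $\delta<\frac1{100}$. Let $T$ be large, let $M$ be an integer in $[\log^2T,\sqrt T]$, and let $\epsilon(T)\le C'\log(T)/T$. If $\epsilon(m)\le(1-\xi)\log(Km)/(\eta m)$ for $M\le m<2M$, then for some algorithms no estimator has remainder $\epsilon$ at level $\delta$. If $\epsilon(m)\le(1-\xi)\log(KT)/(\eta m)$ on that range, the same is true in expectation.
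\end{theorem}
\begin{proof}
For the bound in expectation, apply Theorem~\ref{th:sharpupper} with $\xi/2$ and with all exponents equal to $\log(KT(1+\log T))$. Then $\Sigma\le1/T$, and the term $\log(1+\log T)$ is absorbed by $\frac\xi2\log T+C$.

For the bound in probability, take a small $\zeta\in(0,\frac14)$, and put $M_s=(1+\zeta)^s$ and $\delta_s=\delta/(4(s+1)^2)$. For each $s$ with $1/\zeta\le M_s\le T$ there are at most $KM_s$ iterates with $M_s\le m<M_{s+1}$. We aggregate them by Lemma~\ref{lem:second} on the block $I(\zeta M_s,M_s]$, whose size is at least $(1-2\zeta)M_s$. Except with probability $\delta_s$, the risk of the result $h_s$ exceeds that of the best of these iterates by at most
\[
\frac{\log(KM_s)}{(1-\zeta)(1-2\zeta)\eta M_s}+\frac{C_1\log(1/\delta_s)}{M_s}~.
\]
The predictor $h_s$ leaves $\lfloor\zeta M_s\rfloor\ge\zeta M_s/2$ observations unused. Apply Theorem~\ref{th:upper} to the candidates $h_s$, with weights $\pi_s=\delta_s$ and $u=0$. This adds $C_2\log(1/\delta_s)/M_s$, and the total failure probability is at most $2\sum_s\delta_s\le\delta$. Here $C_1,C_2$ depend only on $\ell$ and $\zeta$. Since $\log(s+1)=o(\log M_s)$, the claim follows when $\zeta$ is small in terms of $\xi$. The omitted iterates have $m\le2/\zeta$, and for them the bound is trivial if $C$ is large.

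For the converse, use the candidates of Theorem~\ref{th:sharplower}, with parameter $\xi/2$, as the $KM$ iterates with $M\le m<2M$. Let all other iterates equal $f_0=0$. In probability, take $x_j=\log(KM)$. By part (a), with probability at least $\frac1{100}$ under $P_0$ the estimator loses more than $c/(2M)$ to $A_k(S_0)=f_0$. In expectation, take $x_j=\log K+(1-\xi/4)\log T$. By part (b), it loses at least $\frac c2T^{\xi/4-1}$. Both amounts exceed $C'\log(T)/T$ for large $T$.
\end{proof}

The two statements in expectation also hold, with the same proofs, for the unbounded logarithmic loss. For general bounded losses, Theorem~\ref{th:upper} with $m\epsilon^2=\log(2m^2/\delta)$ replaces $\log(T/\delta)$ in \eqref{eq:ccg} by $\log(m/\delta)$.

At $m\approx\log^2T$ the two numerators in Theorem~\ref{th:iterate} are of orders $\log\log T$ and $\log T$. Consequently, no single estimator satisfies the high-probability bound for all $\delta$, since integrating over $\delta$ would contradict the converse in expectation. This differs from the case of a frozen dictionary, where the estimator of \cite{hzc} does not need to know $\delta$.

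\section{Choosing the size of the validation sample}\label{sec:split}

We now compete with algorithms trained on the \emph{whole} sample, under the squared loss. Let $L_k(t)=\E R(A_k(S_t))$ be the learning curve of $A_k$. Let $D_k=D_k(P)$ be the smallest $D\ge1$ such that
\[
L_k(T-m)\le L_k(T)+Dm/T^2\qquad\text{for all }0\le m\le T/2~.
\]
For instance, a curve of the form $L+d/t$ with $d\geq1$ has $D_k\le2d$. If a bound $D$ on $D_k$ is known, a single split tuned to $D$ matches $L_k(T)$ within $O\big((\sqrt{D\log K}+\log K)/T\big)$. The next result gives the price of not knowing $D$.

\begin{proposition}\label{prop:split}
Let $K,T\ge2$ and $z(D)=\log(2KD)$. For any $K$ algorithms there is an estimator such that for every $P$,
\[
\E R(\hat f)\le\min_k\Big\{L_k(T)+C\,\frac{\sqrt{D_kz(D_k)}+z(D_k)}T\Big\},
\]
where $C$ is an absolute constant. Conversely, let $z=z(D)$ and $Cz\le D\le T^2/(Cz)$. There are $K$ algorithms with the following property. If $\E R(\hat f)\le L_k(T)+\sqrt{Dz}/(CT)$ whenever $D_k(P)\le D$, then for some $P$ with $D_1=\cdots=D_K=1$,
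\[\E R(\hat f)\ge\min_kL_k(T)+\frac{D^{1/4}\sqrt z}{CT}~.
\]
\end{proposition}
\begin{proof}
Apply Theorem~\ref{th:sharpupper} to the candidates $A_k(S_{T-m})$, where $m\le T/2$ is a power of two, with exponents $\log(KT^2/m^2)$. Then $\Sigma\le1/T$, and with $D=D_k$,
\[
\E R(\hat f)-L_k(T)\lesssim\frac{Dm}{T^2}+\frac{\log(KT/m)}m~.
\]
Write $z=z(D)$. If $D>zT^2$, the claim is trivial because the loss is bounded. Otherwise take the largest power of two $m\le\min\{T/2,T\sqrt{z/D}\}$, for which $\log(KT/m)\le2z$.

For the converse, put $x=\log((K-1)D^{1/4})$ and $m=\lceil T\sqrt{6x/D}\rceil$. For large $C$ we have $z/8\le x\le z$ and $x/m\gtrsim\sqrt{Dz}/T$, and Theorem~\ref{th:sharplower} applies with $\xi=\frac12$ to $K-1$ candidates with these values of $x$ and $m$. For $k<K$, let $A_k(S_t)$ equal $f_0$ if $t<T-m$ and the $k$-th candidate otherwise. Let $A_K\equiv f_0$. Since $6x/m\le Dm/T^2$, we have $D_k(P_\theta)\le D$ whenever the expected gain of the $k$-th candidate is at most $6x/m$. Part (b) of the theorem thus gives an excess risk of at least $cD^{-1/4}x/m$ under $P_0$. Under $P_0$ the predictor $f_0$ is optimal, so all $D_k$ equal one.
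\end{proof}

In particular, consider an algorithm whose expected excess risk is $d/t$. It is matched up to a factor $1+o(1)$ whenever $d/\log K\to\infty$, with no knowledge of $d$. Holding out a fixed fraction of the sample would inflate this excess risk by a constant factor. The additional $\log D$ is a price of adaptation of the kind discovered by Lepski \cite{lepski} in pointwise estimation.

\section{Computational complexity and additional remarks}

The estimator of Theorem~\ref{th:upper} evaluates $f_j$ on at most $m_j$ observations and never modifies or reruns an algorithm. For $r=1$ it solves at most $\log_2(T+1)$ problems of the form \eqref{eq:qp}. These are convex quadratic programs, because $\sum_{i,k}q_iq_k\hat V_{ik}=2\sum_iq_i\hat P\ell_i^2-2\hat P(\sum_iq_i\ell_i)^2$ on the simplex. The estimator of Theorem~\ref{th:sharpupper} consists of $O(\log(T)/\xi)$ runs of exponential weights.

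Our lower bounds use deterministic linear rules in a Gaussian model, but they are worst-case statements, and the dimension, which we have not tracked, is very large. They leave room for smaller remainders in bounded dimension or for particular algorithms. We have also not determined the exact constant in front of $\log(1/\delta)$.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{arlot} S.~Arlot and A.~Celisse. A survey of cross-validation procedures for model selection. \emph{Statistics Surveys}, 4, 2010.
\bibitem{audibert07} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{NIPS}, 2007.
\bibitem{audibert09} J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. \emph{Ann. Statist.}, 37, 2009.
\bibitem{bckp} A.~Bhaskara, A.~Cutkosky, R.~Kumar, and M.~Purohit. Adaptive weighted averaging. arXiv:2606.12763, 2026.
\bibitem{monotone} O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran, and U.~Stemmer. Monotone learning. In \emph{COLT}, 2022.
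\bibitem{brownlow} L.~Brown and M.~Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24, 1996.
\bibitem{catoni} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
\bibitem{ccg} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inform. Theory}, 50, 2004.
\bibitem{cg} N.~Cesa-Bianchi and C.~Gentile. Improved risk tail bounds for on-line algorithms. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
\bibitem{cms} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem{drz} D.~Dai, P.~Rigollet, and T.~Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40, 2012.
\bibitem{dekel} O.~Dekel and Y.~Singer. Data-driven online to batch conversions. In \emph{NIPS}, 2005.
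\bibitem{dj} D.~Donoho and J.~Jin. Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. \emph{PNAS}, 105, 2008.
\bibitem{evendar} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.
\bibitem{gallager} R.~Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{hzc} D.~van der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.
\bibitem{hrw1} M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.
\bibitem{hrw2} M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Reconciling universal and uniform learning with $Q$-aggregation. arXiv:2609.05041, 2026.
\bibitem{ingster} Y.~Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.
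\bibitem{ipt} Y.~Ingster, C.~Pouet, and A.~Tsybakov. Classification of sparse high-dimensional vectors. \emph{Phil. Trans. R. Soc. A}, 367, 2009.
\bibitem{jrt} A.~Juditsky, P.~Rigollet, and A.~Tsybakov. Learning by mirror averaging. \emph{Ann. Statist.}, 36, 2008.
\bibitem{kakade} S.~Kakade and A.~Tewari. On the generalization ability of online strongly convex programming algorithms. In \emph{NIPS}, 2008.
\bibitem{kearns} M.~Kearns. A bound on the error of cross validation using the approximation and estimation rates, with consequences for the training-test split. \emph{Neural Computation}, 9, 1997.
\bibitem{koolen} W.~Koolen. The Pareto regret frontier. In \emph{NIPS}, 2013.
\bibitem{lr} G.~Lecu\'e and P.~Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.}, 42, 2014.
\bibitem{lepski} O.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
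\bibitem{littlestone} N.~Littlestone. From on-line to batch learning. In \emph{COLT}, 1989.
\bibitem{luo} Y.~Luo and R.~F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
\bibitem{mehta} N.~Mehta. Fast rates with high probability in exp-concave statistical learning. In \emph{AISTATS}, 2017.
\bibitem{nuw1} I.~Nachum, R.~Urbanke, and T.~Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.
\bibitem{nuw2} I.~Nachum, R.~Urbanke, and T.~Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.
\bibitem{rss} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012.
\bibitem{tsybakov} A.~Tsybakov. Optimal rates of aggregation. In \emph{COLT}, 2003.
\bibitem{vdl} A.~van der Vaart, S.~Dudoit, and M.~van der Laan. Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions}, 24, 2006.
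\bibitem{vovk} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.
\bibitem{wintenberger} O.~Wintenberger. Optimal learning with Bernstein online aggregation. \emph{Machine Learning}, 106, 2017.
\end{thebibliography}}

\appendix
\section{An auxiliary lemma}

\begin{lemma}\label{lem:bessel}
Let $Z_1,\ldots,Z_N\ge0$ be independent, with $\E Z_j\le1$ and $\E Z_j^2\le e^{x_j}$. If $\beta\in(0,1]$ and an event $E$ satisfies $\E[Z_j\id_E]\ge\beta$ for all $j$, then
\[
\PP(E)\ge\frac{\beta^2}4\min\Big\{1,\sum_je^{-x_j}\Big\}~.
\]
\end{lemma}
\begin{proof}
We may assume that $\PP(E)<\beta/2$. Then $\operatorname{Cov}(Z_j,\id_E)\ge\beta/2$ for all $j$. The centered variables $Z_j-\E Z_j$ are orthogonal, so Bessel's inequality gives $\PP(E)\ge\sum_j\operatorname{Cov}(Z_j,\id_E)^2/\operatorname{Var}(Z_j)$.
\end{proof}

\section{Exponential weights}

In this section the loss is convex in the prediction and $\eta$-mixable, and $g_1,\ldots,g_N$ are fixed predictors. The first lemma is the classical bound for the progressive mixture rule \cite{catoni,jrt,audibert09}.

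\begin{lemma}\label{lem:pm}
For any prior $\rho$ there is an estimator $h$ based on $b\ge0$ observations such that, for every probability vector $\rho'$,
\[
\E R(h)\le\sum_i\rho'_iR(g_i)+\frac{\KL(\rho'\|\rho)}{\eta(b+1)}~.
\]
\end{lemma}
\begin{proof}
Write $\ell_t(g)=\ell(g(X_t),Y_t)$, and add one independent observation for the analysis. For $t\le b+1$, let $h_t$ be the prediction that mixability provides for the weights proportional to $\rho_i\exp(-\eta\sum_{s<t}\ell_s(g_i))$. Telescoping and Jensen's inequality give
\[
\sum_{t=1}^{b+1}\ell_t(h_t)\le-\frac1\eta\log\sum_i\rho_ie^{-\eta\sum_t\ell_t(g_i)}\le\sum_i\rho_i'\sum_{t=1}^{b+1}\ell_t(g_i)+\frac{\KL(\rho'\|\rho)}\eta~.
\]
Let $h$ be the average of the $h_t$ and take expectations.
\end{proof}

The second lemma uses the second-order correction of \cite{wintenberger,hzc}, made small enough to preserve the mixability constant.

\begin{lemma}\label{lem:second}
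Suppose also that $\ell\le B$, and let $\zeta\in(0,1)$. There are $\tau=\tau(\zeta,\eta,B)>0$ and an estimator $h$ based on $b\ge1$ observations such that, with probability at least $1-\delta$,
\[
R(h)\le\min_iR(g_i)+\frac{\log N}{(1-\zeta)\eta b}+\frac{\log(1/\delta)}{\tau b}~.
\]
\end{lemma}
\begin{proof}
Let $\eta'=(1-\zeta)\eta$. The function $F(s)=\log(\zeta+(1-\zeta)e^{\eta s})$ has $F(0)=0$, $F'(0)=\eta'$ and $F''>0$. Hence there is $\tau\in(0,\frac1{2B}]$ with $F(s)\ge\eta'(s+\tau s^2)$ on $[-B,B]$. Define recursively
\[
\Delta_{t,i}=\ell_t(h_t)-\ell_t(g_i),\qquad W_{t,i}=\exp\Big(\eta'\sum_{s<t}\big(\Delta_{s,i}+\tau\Delta_{s,i}^2\big)\Big),
\]
where $h_t$ is the prediction that mixability provides for the weights proportional to $W_{t,i}$. Then
\[
\sum_iW_{t+1,i}\le\sum_iW_{t,i}\big(\zeta+(1-\zeta)e^{\eta\Delta_{t,i}}\big)\le\sum_iW_{t,i}~,
\]
so $\sum_{t\le b}(\Delta_{t,i}+\tau\Delta_{t,i}^2)\le\log(N)/\eta'$ for every $i$. Fix an index $i$ that minimizes $R(g_i)$. We apply \eqref{eq:prod} conditionally to each $\tau\Delta_{t,i}$ and use Markov's inequality. With probability at least $1-\delta$, this gives
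\[
\sum_{t\le b}\big(R(h_t)-R(g_i)\big)\le\sum_{t\le b}\big(\Delta_{t,i}+\tau\Delta_{t,i}^2\big)+\frac{\log(1/\delta)}\tau~.
\]
The claim follows for the average $h$ of $h_1,\ldots,h_b$.
\end{proof}

\end{document}
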